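# A short proof of the convergence of the proximal point algorithm in complete geodesic spaces with negative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kajimura and Kimura studied the proximal point algorithm with the perturbation $\tanh d\,\sinh d$ for a proper lower semicontinuous convex function on a complete CAT(−1) space. Assuming that a minimizer exists and that the step sizes have infinite sum, they estimated the function values and proved Δ-convergence to a minimizer. We derive this theorem, with the same constant, from one elementary inequality for squared distances. The proof needs no hyperbolic comparison, Δ-convergent subsequences or Δ-lower semicontinuity. It is valid in every complete CAT(0) space, and it also gives their boundedness criterion for the existence of a minimizer.

*Keywords:* CAT(−1) space; CAT(0) space; proximal point algorithm; resolvent; asymptotic center.

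*2020 MSC:* 52A41, 90C25.

## 1. Introduction

The proximal point algorithm minimizes a convex function by applying its resolvents one after another. Its Hilbert space theory goes back to Martinet [13], Rockafellar [16], and Brézis and Lions [3].

For a proper lower semicontinuous convex function $f$ on a complete CAT(0) space $X$ and $\lambda>0$, the classical resolvent is

$$J_\lambda x=\operatorname*{argmin}_{y\in X}\left\{f(y)+\frac1\lambda d(y,x)^2\right\}.$$

Bačák [1] proved that the iteration $x_{n+1}=J_{\lambda_n}x_n$ is Δ-convergent to a minimizer whenever one exists and $\sum_n\lambda_n=\infty$. Kimura and Kohsaka [12] and Espínola and Nicolae [7] obtained a counterpart, with $\tan d\,\sin d$ in place of $d^2$, for complete CAT(1) spaces whose distances are all less than $\pi/2$.

The corresponding resolvent for negative curvature is

$$R_\lambda x=\operatorname*{argmin}_{y\in X}\left\{f(y)+\frac1\lambda\tanh d(y,x)\sinh d(y,x)\right\}.\tag{1}$$

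It appears in [7, Remark 3.9], where convergence results are announced without proof. Kajimura and Kimura investigated it in [10] and then proved the following result.

**Theorem 1.1** (Kajimura and Kimura [11, Theorem 4.3]). *Suppose that $X$ is a complete* CAT(−1) *space and that $f\colon X\to\,]-\infty,\infty]$ is proper, lower semicontinuous and convex, and attains its minimum. Take $\lambda_n>0$ with $\sum_{n=1}^\infty\lambda_n=\infty$, take $x_1\in X$, and put $x_{n+1}=R_{\lambda_n}x_n$. Then:*

(i) *for every $u\in\operatorname{argmin}_Xf$ and $n\in\mathbb N$,*

$$f(x_{n+1})-\min f(X)\leqq\frac{2(\cosh d(u,x_1)-1)}{\sum_{k=1}^n\lambda_k};$$

(ii) *$\{x_n\}$ is Δ-convergent to a minimizer of $f$.*

The proof in [11] obtains (i) from the hyperbolic comparison inequality and properties of $R_\lambda$ established in [10]. For (ii) it invokes three further results: the existence of Δ-convergent subsequences, the Δ-lower semicontinuity of $f$, and a convergence criterion in terms of Δ-cluster points. The convergence proofs in [1, 7, 12] rest on three results of the same kind. It is also shown in [11, Theorem 4.2] that a minimizer exists exactly when $\{x_n\}$ is bounded. That requires a separate argument, based on an inequality between two resolvents and a minimization theorem for weighted means.

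In this paper, we prove both theorems without these tools. The main observation is that $\cosh d$ is an increasing convex function of $d^2$. Once the perturbation is written as a function of $d^2$, the CAT(0) inequality and the chain rule give one inequality for $R_\lambda$. Applied at the iterates, it gives (i). Applied at the asymptotic center of a subsequence, it shows that this center minimizes $f$, which gives both (ii) and the boundedness criterion. In particular, the assumption CAT(−1) can be weakened to CAT(0).

Several devices in the proof are known. Varying the resolvent along a geodesic and summing the resulting estimates is Bačák's method for $J_\lambda$ [1]; see Güler [8] for Hilbert spaces. Variational inequalities for nonquadratic perturbations in Banach spaces are given in [2]. Showing that an asymptotic center is a fixed point is an idea of Edelstein [6], used for weighted means in [11, 12]. The final comparison of two centers is Opial's argument [15].

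Section 2 fixes notation and shows that asymptotic centers and resolvents exist. Section 3 contains the inequality, and Section 4 applies it to the algorithm.

## 2. Preliminaries

We refer to [4] for CAT($\kappa$) spaces. Every CAT(−1) space is a CAT(0) space [4, Theorem II.1.12]. In a CAT(0) space $X$, we write $ty\oplus(1-t)z$ for the point of the segment $[y,z]$ at distance $t\,d(y,z)$ from $z$. Each function $d(\cdot,x)$ is convex, and

$$d(ty\oplus(1-t)z,x)^2\leqq t\,d(y,x)^2+(1-t)\,d(z,x)^2-t(1-t)\,d(y,z)^2\tag{2}$$

for $x,y,z\in X$ and $t\in[0,1]$; see [1, Section 1.2].

From now on, $X$ is a complete CAT(0) space and $f\colon X\to\,]-\infty,\infty]$ is proper, lower semicontinuous and convex. This means that $\operatorname{dom}f=\{y\in X\mid f(y)<\infty\}$ is nonempty, that the sublevel sets of $f$ are closed, and that $f(ty\oplus(1-t)z)\leqq tf(y)+(1-t)f(z)$ for $y,z\in X$ and $t\in\,]0,1[$.

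An *asymptotic center* of a bounded sequence $\{x_n\}$ is a minimizer of $y\mapsto\limsup_n d(y,x_n)$ on $X$. The sequence is *Δ-convergent* to $w$ if $w$ is the unique asymptotic center of each of its subsequences. We include the proof of the following standard fact.

**Lemma 2.1** (see [5]). *A bounded sequence $\{x_n\}$ in $X$ has exactly one asymptotic center.*

*Proof.* Put $\rho(y)=\limsup_n d(y,x_n)^2$ and $m=\inf\rho(X)$. The function $\rho$ is continuous, since $\sqrt\rho$ is 1-Lipschitz. By (2) with $t=1/2$,

$$d(y,z)^2\leqq 2(\rho(y)-m)+2(\rho(z)-m)$$

for all $y,z\in X$. Hence a minimizing sequence for $\rho$ is Cauchy, and its limit is the only minimizer. □

For CAT(−1) spaces, the well-definedness of (1) is known [10] and is presupposed in Theorem 1.1. The next lemma is therefore needed only for the extension to CAT(0) spaces. It uses the theorem of Jost [9, Lemma 2] and Mayer [14, Theorem 1.8]: if $F$ is a proper lower semicontinuous convex function on $X$, then $F+d(\cdot,x)^2/(2\lambda)$ has exactly one minimizer for each $x\in X$ and $\lambda>0$.

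**Lemma 2.2.** *For $x\in X$ and $\lambda>0$, formula (1) defines a unique point $R_\lambda x\in\operatorname{dom}f$.*

*Proof.* Put $\psi(s)=\tanh s\sinh s-s^2/2$. Then $\psi'(0)=0$. With $c=\cosh s$, the inequality of arithmetic and geometric means gives

$$\psi''(s)=c-\frac1c+\frac2{c^3}-1\geqq\frac c2+\frac1c-1\geqq\sqrt2-1>0.$$

So $\psi$ is convex and increasing on $[0,\infty[$, and the theorem just quoted applies to $F=f+\psi(d(\cdot,x))/\lambda$. □

## 3. A fundamental inequality for the resolvents

For $\tau\geqq0$, put

$$h(\tau)=\cosh\sqrt\tau=\sum_{j=0}^\infty\frac{\tau^j}{(2j)!}\qquad\text{and}\qquad g(\tau)=h(\tau)-\frac1{h(\tau)},$$

so that $g(s^2)=\tanh s\sinh s$. The series shows that $h$ is smooth on $[0,\infty[$, that $h\geqq1$, and that $h'$ is positive and increasing. Since $g'=(1+h^{-2})h'$, we have

$$0<g'\leqq2h'.\tag{3}$$

**Theorem 3.1.** *Let $x\in X$, $\lambda>0$, $p=R_\lambda x$ and $\sigma=d(p,x)^2$. Then*

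$$\lambda(f(p)-f(u))\leqq g'(\sigma)\left(d(u,x)^2-d(u,p)^2-\sigma\right)\tag{4}$$

*for every $u\in\operatorname{dom}f$.*

*Proof.* Put $a=d(u,x)^2$, $b=d(u,p)^2$, and $z_t=tu\oplus(1-t)p$ for $t\in\,]0,1[$. We use in turn the convexity of $f$, the definition of $p$, and (2) together with the monotonicity of $g$:

$$\begin{aligned}t\lambda(f(p)-f(u))&\leqq\lambda(f(p)-f(z_t))\\&\leqq g\left(d(z_t,x)^2\right)-g(\sigma)\\&\leqq g\left(\sigma+t(a-b-\sigma)+t^2b\right)-g(\sigma).\end{aligned}$$

Divide by $t$ and let $t\downarrow0$. □

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that $f(u)\leqq f(p)$. Then $d(u,p)\leqq d(u,x)$ and*

$$\lambda(f(p)-f(u))\leqq2(\cosh d(u,x)-\cosh d(u,p)).$$

*Proof.* Keep the notation $a$ and $b$. The left side of (4) is nonnegative, so $a\geqq b+\sigma\geqq b$. By (3), (4), and the fact that $h'\geqq h'(\sigma)$ on $[b+\sigma,a]$,

$$\lambda(f(p)-f(u))\leqq2h'(\sigma)(a-b-\sigma)\leqq2(h(a)-h(b+\sigma))\leqq2(h(a)-h(b)).\qquad\square$$

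## 4. The proximal point algorithm

Recall that $X$ is a complete CAT(0) space and that $f$ is proper, lower semicontinuous and convex. Throughout this section, $\lambda_n>0$, $\sum_{n=1}^\infty\lambda_n=\infty$, $x_1\in X$, and $x_{n+1}=R_{\lambda_n}x_n$. The first two theorems do not assume that $f$ has a minimizer.

**Theorem 4.1.** *For every $u\in\operatorname{dom}f$ and $n\in\mathbb N$,*

$$f(x_{n+1})-f(u)\leqq\frac{2(\cosh d(u,x_1)-1)}{\sum_{k=1}^n\lambda_k}.$$

*In particular, $\limsup_n f(x_n)\leqq f(u)$.*

*Proof.* We may assume $f(u)\leqq f(x_{n+1})$, since otherwise the left side is negative. Comparing with $y=x$ in (1) shows that $\{f(x_k)\}$ is nonincreasing. Hence $f(u)\leqq f(x_{n+1})\leqq f(x_{k+1})$ for $k\leqq n$, and Corollary 3.2 gives

$$\lambda_k(f(x_{n+1})-f(u))\leqq2(\cosh d(u,x_k)-\cosh d(u,x_{k+1})).$$

Sum over $k=1,\dots,n$ and use $\cosh d(u,x_{n+1})\geqq1$. □

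The next theorem contains [11, Theorem 4.2].

**Theorem 4.2.** *The sequence $\{x_n\}$ is bounded if and only if $f$ has a minimizer. In that case, the asymptotic center of every subsequence of $\{x_n\}$ minimizes $f$.*

*Proof.* If $u$ minimizes $f$, then $\{d(u,x_n)\}$ is nonincreasing by Corollary 3.2, so $\{x_n\}$ is bounded.

Conversely, suppose that $\{x_n\}$ is bounded, and let $z$ be the asymptotic center of a subsequence $\{x_{n_i}\}$. Put

$$\rho(y)=\limsup_{i\to\infty}d(y,x_{n_i})^2,\qquad p=R_1z,\qquad\sigma=d(p,z)^2.$$

For $n\geqq2$, inequality (4) with $\lambda=1$, $x=z$ and $u=x_n$ reads

$$d(x_n,p)^2+\sigma\leqq d(x_n,z)^2+\frac{f(x_n)-f(p)}{g'(\sigma)}.$$

By Theorem 4.1, the upper limit of the last term is at most $0$. Therefore

$$\rho(p)+\sigma\leqq\rho(z)\leqq\rho(p).$$

Thus $\sigma=0$, that is, $p=z$. The right side of (4) now vanishes for every $u\in\operatorname{dom}f$, so $z$ minimizes $f$. □

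We can now prove Theorem 1.1.

**Theorem 4.3.** *If $f$ has a minimizer, then conclusions* (i) *and* (ii) *of Theorem 1.1 hold in the complete* CAT(0) *space $X$. In particular, they hold when $X$ is a complete* CAT(−1) *space.*

*Proof.* Part (i) is a special case of Theorem 4.1.

For (ii), the sequence $\{x_n\}$ is bounded by Theorem 4.2. Let $w$ be its asymptotic center, and let $z$ be that of an arbitrary subsequence $\{x_{n_i}\}$. Both points minimize $f$ by Theorem 4.2, so $\{d(w,x_n)\}$ and $\{d(z,x_n)\}$ are nonincreasing by Corollary 3.2. Hence

$$\lim_{i\to\infty}d(w,x_{n_i})=\lim_{n\to\infty}d(w,x_n)\leqq\lim_{n\to\infty}d(z,x_n)=\lim_{i\to\infty}d(z,x_{n_i}).$$

So $w$ is also an asymptotic center of $\{x_{n_i}\}$, and Lemma 2.1 gives $z=w$. Thus $\{x_n\}$ is Δ-convergent to the minimizer $w$. □

Taking $\lambda_n=1$ in Theorems 4.2 and 4.3 recovers [11, Corollary 4.4]. A change of scale gives the other negative curvature bounds.

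**Corollary 4.4.** *Suppose that $f$ has a minimizer. Let $\kappa<0$ and $y_1\in X$, and put*

$$y_{n+1}=\operatorname*{argmin}_{y\in X}\left\{f(y)+\frac{\tanh\left(\sqrt{-\kappa}\,d(y,y_n)\right)\sinh\left(\sqrt{-\kappa}\,d(y,y_n)\right)}{-\kappa\lambda_n}\right\}.$$

*Then $\{y_n\}$ is Δ-convergent to a minimizer of $f$.*

*Proof.* Apply Theorem 4.3 to the complete CAT(0) space $(X,\sqrt{-\kappa}\,d)$ with step sizes $-\kappa\lambda_n$. □

For complete CAT($\kappa$) spaces, this is the case $\kappa<0$ of the unified statement [11, Theorem 4.5]. The cases $\kappa=0$ and $\kappa>0$ are quoted there from [1] and [12], and we do not reprove them.
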